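\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,theorem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\allowdisplaybreaks

\begin{document}

\title{The Price of Security in Asymmetric $X$-Secure $T$-Private Information Retrieval: A Square-Root Law for a Fixed Number of Messages and Proportional Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much capacity is lost in $T$-private information retrieval from $N$ databases when the $K$ stored messages must also be hidden from an arbitrary list of communicating sets, called links. Fix $K\geq2$ and let $T/N$ be bounded away from $0$ and $1$. For every communication matrix, we show that the loss is within constant factors of $\min_{\cZ}(|\cZ|/N+\sqrt{X_\cZ/N})$, where $\cZ$ is a set of dropped databases and $X_\cZ$ is the size of the largest remaining link. The converse covers nonlinear schemes with unlimited storage. In particular, in this regime, classical $X$-security costs $\Theta(\sqrt{X/N})$, whereas the upper bound of Jia, Sun and Jafar accounts for only $O(X/N)$. For two messages and a fixed number of untrusted databases, any $X$ of which communicate, we also determine the capacity up to $o(1/N)$. It is attained, to this precision, by letting the untrusted databases emulate a sequence of virtual databases with increasing privacy levels.
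\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{chor,c_pir}, a user retrieves one of $K$ messages from $N$ databases and hides which one it wants. If any $T$ databases may collude, the capacity is \cite{colluding}
\begin{align}\label{tpir}
C_{TPIR}(T,N,K)=\left(1+\frac TN+\dots+\Big(\frac TN\Big)^{K-1}\right)^{-1}.
\end{align}

In $X$-secure $T$-private information retrieval (XSTPIR) \cite{first_xsecure,csa}, the contents of any $X$ databases must, in addition, be independent of the messages. For $X+T\leq N$, Jia, Sun and Jafar \cite{csa} proved that
\begin{align}\label{jsj}
1-\frac{X+T}{N}\leq C_{XSTPIR}\leq\frac{N-X}{N}\,C_{TPIR}(T,N-X,K).
\end{align}
The lower bound is achieved by cross subspace alignment, and the two bounds meet as $K\to\infty$. They also showed that the upper bound is the capacity for every $K$ when $(N,X,T)=(3,1,1)$, and suggested that it might be tight in general.

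Nomeir, Vithana and Ulukus \cite{nvu} introduced asymmetric XSTPIR (A-XSTPIR), in which a matrix lists the sets of databases that can communicate. They extended the upper bound in \eqref{jsj} to this model, proposed a grouping scheme that meets it for certain matrices, and observed that their scheme can benefit from leaving some databases out. Storage trade-offs and the capacity of further special families were obtained in \cite{nu}. Two questions remain for a general matrix and a finite number of messages. How much capacity does the security requirement cost, and which databases should be dropped?

In this paper, we answer both questions within constant factors, for every communication matrix, when $K\geq2$ is fixed and $T/N$ is bounded away from $0$ and $1$. Dropping a database costs order $1/N$. Protecting the remaining databases against links of size $X$ costs order $\sqrt{X/N}$. We prove that no scheme beats the best combination of these two options by more than a constant factor, and that a greedy rule finds a suitable set to drop. In the symmetric case, $X$-security therefore costs as much as losing order $\sqrt{NX}$ databases, while the upper bound in \eqref{jsj} charges only for order $X$. For $K=2$ and a fixed number of untrusted databases with threshold security, we find the exact leading constant as well.

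The main contribution is the converse. The bounds in \cite{csa,nvu} condition on the storage of one link at a time, which discards the cost of the noise that protects that link. We keep track of this noise. With finitely many messages, a high rate forces the answers to carry little noise. We show that the answers of each link can then be largely predicted from a small summary of its storage, however large that storage is. The summaries of many links can be combined, and this exposes a loss that no single link accounts for. The summaries are built from conditionally independent copies, a device that goes back to Zhang and Yeung \cite{zy}.

\section{System Model and Problem Formulation}

The messages $W=(W_1,\dots,W_K)$ are independent and uniform over $\mathbb F_q^L$. Database $j\in[N]$ stores $S_j$, where $S=(S_1,\dots,S_N)$ is an arbitrary randomized encoding of $W$ over finite alphabets of any size. The columns of the communication matrix $B_X$ are the incidence vectors of the links $\cX_1,\dots,\cX_M\subseteq[N]$. Security requires
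\begin{align}\label{security}
I(W;S_{\cX_i})=0,\qquad i\in[M].
\end{align}
A database that lies in no link is called \emph{trusted}. Security against each individual database is imposed by including all singletons as links, and XSTPIR is the case in which the links are all sets of size $X$.

To retrieve $W_k$, the user generates queries $Q^{[k]}=(Q_1^{[k]},\dots,Q_N^{[k]})$ independently of $(S,W)$. Database $j$ returns an answer $A_j^{[k]}$, which is a function of $S_j$ and its query. Privacy and decodability require
\begin{align}
Q_\cT^{[k]}&\sim Q_\cT^{[k']},\qquad k,k'\in[K],\quad |\cT|\leq T,\label{privacy}\\
H(W_k|A^{[k]},Q^{[k]})&=0,\qquad k\in[K],\label{decoding}
\end{align}
where $1\leq T\leq N$ and $\sim$ denotes equality in distribution. For each query, the possible answers form a prefix-free set of $q$-ary strings. As in \cite{csa}, the rate is $L/D$, where $D$ is the expected total length of the answers. The capacity $C$ is the supremum of the rate over all $q$, $L$ and schemes, with $C=0$ if there is no scheme.

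We write $C_0=C_{TPIR}(T,N,K)$ and call $C_0-C$ the \emph{price of security}.

\section{Main Results}

For $\cZ\subseteq[N]$, define
\begin{align}
X_\cZ=\max_{i\in[M]}|\cX_i\setminus\cZ|,\qquad
\psi(\cZ)=\frac{|\cZ|}{N}+\sqrt{\frac{X_\cZ}{N}},\qquad
\Psi(B_X)=\min_{\cZ\subseteq[N]}\psi(\cZ).
\end{align}
Taking $\cZ=[N]$ shows that $\Psi(B_X)\leq1$.

\begin{theorem}\label{thm_ach}
For every $B_X$, every $\cZ\subseteq[N]$, and every integer $\kappa$ with $X_\cZ<\kappa\leq N-|\cZ|-T$,
\begin{align}\label{ach}
C\geq\Big(1-\frac{X_\cZ}{\kappa}\Big)\,C_{TPIR}(T+\kappa-1,\,N-|\cZ|,\,K).
\end{align}
Moreover, $C_0-C\leq2\psi(\cZ)$ for all $N$, $T$, $K$, $B_X$ and $\cZ$.
\end{theorem}

\begin{theorem}\label{thm_conv}
For every $K\geq2$ and $\epsilon\in(0,1/2]$, there is a constant $c=c(K,\epsilon)>0$ such that, for all $N$, all $T$ with $\epsilon N\leq T\leq(1-\epsilon)N$, and every communication matrix $B_X$,
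\begin{align}\label{law}
c\,\Psi(B_X)\leq C_0-C\leq2\,\Psi(B_X).
\end{align}
\end{theorem}

\begin{remark}\label{rem_regular}
Suppose that all links have size $X$ and all databases lie in the same number of links, as in XSTPIR. If $|\cZ|=zN$, then averaging over the links gives $X_\cZ\geq(1-z)X$, so $\psi(\cZ)\geq z+(1-z)\sqrt{X/N}\geq\psi(\emptyset)$. Under the assumptions of Theorem~\ref{thm_conv}, it follows that
\begin{align}
C=C_{TPIR}(T,N,K)-\Theta\big(\sqrt{X/N}\big).
\end{align}
For these matrices, the upper bound of \cite{nvu} equals that in \eqref{jsj}, which is at least $C_0-2X/N$. Both therefore underestimate the price of security by a factor of order $\sqrt{N/X}$. The dependence of $c$ on $K$ cannot be removed, since the price in XSTPIR tends to $X/N$ when $K\to\infty$ with $N>X+T$ fixed.
\end{remark}

\begin{remark}\label{rem_greedy}
A set to drop can be found in polynomial time. For each $b\in[N+1]$, greedily choose a maximal family of disjoint $b$-sets, each contained in a link, and let $\cZ_b$ be their union. Keep the $\cZ_b$ with the smallest $\psi$. If $\cZ^*$ is optimal and $b=\min\{2X_{\cZ^*},N\}+1$, then at least half of every chosen set lies in $\cZ^*$. Hence $|\cZ_b|\leq2|\cZ^*|$ and $X_{\cZ_b}\leq2X_{\cZ^*}$, which gives $\psi(\cZ_b)\leq2\Psi(B_X)$.
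\end{remark}

When only a few databases are untrusted, Theorem~\ref{thm_conv} says that dropping them is optimal within a constant factor. The next theorem gives their exact first-order value for two messages.

\begin{theorem}\label{thm_exact}
Fix integers $1\leq X<U$ and $\epsilon\in(0,1/2]$, and let $K=2$. Let the links be all $X$-subsets of a set of $U$ databases, so that the other $n=N-U$ databases are trusted. Put $\tau=T/n$. As $N\to\infty$, uniformly over $\epsilon N\leq T\leq(1-\epsilon)N$,
\begin{align}\label{exact}
\frac1C=1+\tau-\frac1n\sum_{i=X}^{U-1}\Big(\tau-\frac{i}{U-i}\Big)^{+}+o\Big(\frac1N\Big),
\end{align}
where $(a)^+=\max\{a,0\}$.
\end{theorem}

\begin{remark}
Dropping the untrusted databases gives download cost $1+\tau$, and one additional trusted database would reduce it by about $\tau/n$. For fixed $X$, the sum in \eqref{exact} divided by $U$ tends to $\tau-\ln(1+\tau)$ as $U$ grows. In this iterated limit, an untrusted database is worth
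\begin{align}
1-\frac{\ln(1+\tau)}{\tau}<1-\ln2\approx0.307
\end{align}
of a trusted one. This is so even for $X=1$, when no two databases share their contents.
\end{remark}

\section{Achievable Schemes}

\subsection{Dropping Databases and Decoding the Noise}\label{sec_coded}

We first achieve \eqref{ach}. The user retrieves the desired message together with its noise from MDS-coded storage. For $X=T=1$, this approach is described in \cite[Sec.~3.2.1]{csa}, where it is shown to give the asymptotic rate of \cite{first_xsecure}. The retrieval step is the lifting \cite{lifting} of the star product scheme \cite{fghk}; see also \cite{holzbaur,sunzhang}. We include the construction because we need zero error and perfect privacy for all parameters.

The databases in $\cZ$ store nothing and are not queried. Let $N'=N-|\cZ|$, $\sigma=T+\kappa-1<N'$ and $m=(N')^K$. Choose distinct $\alpha_1,\dots,\alpha_{N'}\in\mathbb F_q$. A block of message $k$ is encoded as a polynomial $f_k$ of degree less than $\kappa$ with coefficients in $\mathbb F_q^m$. Its lowest $X_\cZ$ coefficients are independent uniform noise, and its other coefficients hold $(\kappa-X_\cZ)m$ message symbols. Database $j$ stores $f_k(\alpha_j)$ for all $k$. The contents of any $X_\cZ$ of these databases are uniform for every value of the messages, so \eqref{security} holds.

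For each nonempty $\cS\subseteq[K]$ of size $s$, each database returns
\begin{align}
a_s=\kappa\,\sigma^{K-s}(N'-\sigma)^{s-1}
\end{align}
sums of type $\cS$. Such a sum has the form $\sum_{k\in\cS}\langle y_k,f_k(\alpha_j)\rangle$, with vectors $y_k\in\mathbb F_q^m$ supplied by the user. Let $\theta$ be the desired index. All vectors that multiply $f_\theta$ are independent and uniform.

The remaining vectors are chosen as follows. For nonempty $\cS\not\ni\theta$ of size $s$, we have $a_s=\sigma e$ and $a_{s+1}=(N'-\sigma)e$ for an integer $e$. The user creates $N'e$ \emph{threads}. A thread consists of independent uniform vector polynomials $y_k(z)$, $k\in\cS$, of degree less than $T$. At each database $j$, it supplies the vectors $y_k(\alpha_j)$ to exactly one sum. That sum has type $\cS$ at $\sigma$ cyclically consecutive databases and type $\cS\cup\{\theta\}$ at the others. Using each of the $N'$ cyclic shifts for $e$ threads fills all the sums of both types.

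Any $T$ databases see independent uniform vectors in all of their sums, which proves privacy. A thread contributes evaluations of $\sum_{k\in\cS}\langle y_k(z),f_k(z)\rangle$, a polynomial of degree less than $\sigma$. The user interpolates it from its $\sigma$ sums of type $\cS$ and cancels it from the others.

This leaves $\kappa(N')^{K-1}$ random linear combinations of $f_\theta(\alpha_j)$ for each $j$, and hence a square system in the $\kappa m$ coefficients of $f_\theta$. Its determinant has degree $\kappa m$ in the entries of the query vectors. It is not identically zero, since unit vectors can be chosen so that each of the $m$ coordinates is read from $\kappa$ different databases. By the Schwartz--Zippel lemma, decoding fails with probability at most $p=\kappa m/q$, and the user knows when it fails. The download is
\begin{align}
N'\sum_{s=1}^K\binom Ks a_s=\frac{\kappa m}{C_{TPIR}(\sigma,N',K)}.
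\end{align}

It remains to remove the failures. Let $\Omega$ be the set of equally likely random seeds of the user, whose size does not depend on $\theta$. Before storage, encode each message into $|\Omega|$ blocks with an outer code that corrects any $\lfloor p|\Omega|\rfloor$ block erasures. By the Gilbert--Varshamov bound, the rate of this code can approach $1$ as $q\to\infty$. Store the blocks with independent noise. The user assigns the seeds to the blocks by a uniformly random bijection. At most $p|\Omega|$ blocks fail, so decoding always succeeds. Any $T$ databases see a uniformly random ordering of a multiset of block queries, and this multiset does not depend on $\theta$. Thus privacy is still perfect, and letting $q\to\infty$ gives \eqref{ach}.

\subsection{Virtual Databases with Increasing Privacy Levels}\label{sec_virtual}

We now achieve \eqref{exact}. In \cite{nvu}, disjoint groups act as single databases. Here, all $U$ untrusted databases take part in each of $v\leq U-X$ virtual databases.

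Start with the following version of the scheme of \cite{colluding} for $n'=n+v$ databases and two messages of length $n'$, with the traffic distributed unevenly in the spirit of \cite{asym}. Database $j$ receives the $j$th row of one $n'\times n'$ matrix for each message. For the desired message, the matrix is uniform among invertible matrices. For the other message, it is a fixed $n'\times T$ Vandermonde matrix times an independent uniform $T\times n'$ matrix of rank $T$. In both cases, any $T$ rows are uniform among linearly independent $T$-tuples, so the scheme is private. A fixed set of $T$ trusted databases return both inner products, and every other database returns their sum. The user computes all undesired inner products from those $T$, cancels them, and decodes. The download is $n'+T$.

Run $U!$ independent instances of this scheme. Virtual database $\ell\in[v]$ must deliver one inner product $\langle y_s,w_s\rangle$ in instance $s$, where $w_s$ lists the symbols of both messages and $y_s$ is the query. Put $i=X+\ell-1$. We deliver these inner products in batches of $U-i$ by cross subspace alignment \cite{csa}.

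Take distinct field elements $\alpha_1,\dots,\alpha_U,\beta_1,\dots,\beta_{U-i}$. For instance $s$ of a batch, untrusted database $j$ stores and receives, respectively,
\begin{align}
w_s+(\alpha_j-\beta_s)Z_s(\alpha_j)\qquad\text{and}\qquad\frac{y_s}{\alpha_j-\beta_s}+Z'_s(\alpha_j).
\end{align}
Here $Z_s$ and $Z'_s$ are uniform vector polynomials with $X$ and $\ell-1$ coefficients, drawn independently for each instance and each $\ell$. The database returns the sum, over the batch, of the inner products of these two vectors. This equals
\begin{align}
\sum_{s=1}^{U-i}\frac{\langle y_s,w_s\rangle}{\alpha_j-\beta_s}+P(\alpha_j),\qquad \deg P<i.
\end{align}
The $U$ answers form an invertible Cauchy--Vandermonde system. Each inner product thus costs $U/(U-i)$ symbols, and the storage is $X$-secure.

A coalition containing $t$ untrusted databases sees only independent noise in the queries of the virtual databases $\ell>t$. Its view can therefore be simulated from the queries of its trusted members and of at most $t$ virtual databases. This proves $T$-privacy. The normalized download is
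\begin{align}\label{virtual}
1+\frac{1}{n+v}\Big(T+\sum_{i=X}^{X+v-1}\frac i{U-i}\Big)
=1+\tau-\frac1{n+v}\sum_{i=X}^{X+v-1}\Big(\tau-\frac i{U-i}\Big).
\end{align}
The last summands decrease with $i$. Choosing $v$ to retain exactly the positive ones achieves \eqref{exact}.

\section{Examples}

\subsection{Example 1}
Let $K=2$ and $T=N/2$, and require only that no single database learns anything, so that $X=1$. Then $C_0=2/3$. For $N=100$, cross subspace alignment has rate $0.49$, and downloading both messages from a ramp secret sharing has rate $0.495$. Taking $\kappa=13$ in \eqref{ach} gives $200/351\approx0.570$. As $N$ grows, the upper bound in \eqref{jsj} is $2/3-\Theta(1/N)$, but Theorem~\ref{thm_conv} shows that the capacity is $2/3-\Theta(1/\sqrt N)$. Decoding the noise is wasteful when $K\to\infty$ \cite{csa}, yet here it gives the optimal order of the loss.

\subsection{Example 2}
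Take $K$ and $T$ as in Theorem~\ref{thm_conv}. Let every singleton be a link, and let any $X$ databases within a set of $U$ communicate. Dropping at least $U/2$ databases gives $\psi\geq\min\{1,U/(2N)+N^{-1/2}\}$, and dropping fewer leaves a link of size at least $X/2$. Therefore,
\begin{align}
C_0-C=\Theta\left(\min\left\{\sqrt{\frac XN},\ \frac UN+\frac1{\sqrt N}\right\}\right).
\end{align}
Dropping the whole set is order-optimal for $U\leq\sqrt{NX}$, and keeping it is order-optimal for $U\geq\sqrt{NX}$. If $X=N^{1/2}$ and $U=N^{2/3}$, the price is $\Theta(N^{-1/3})$, whereas every scheme that treats the requirement as symmetric loses $\Omega(N^{-1/4})$.

\subsection{Example 3}
In Theorem~\ref{thm_exact}, let $U=6$, $X=1$ and $\tau=3/4$. The first two virtual databases have overheads $1/5$ and $1/2$. A third would have overhead $1>\tau$ and is not used. Hence $1/C=7/4-4/(5n)+o(1/n)$. To first order, the six untrusted databases together are worth $16/15$ trusted databases.

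\section{Conclusions}

For a fixed number $K\geq2$ of messages and $T/N$ bounded away from $0$ and $1$, we determined the price of security within constant factors for every communication matrix. It is attained, in order, by dropping a greedily chosen set of databases and protecting the rest symmetrically. For two messages and a fixed untrusted set with threshold security, we found the exact leading constant. We have not determined the constant in the symmetric square-root law, nor the order of the loss when $T/N$ tends to $0$ or $1$, or when $K$ grows with $N$.

\section{Proofs}

\begin{Proof}\textbf{[Proof of Theorem~\ref{thm_ach}]}
Section~\ref{sec_coded} proves \eqref{ach}. For the second claim, we may assume that $\psi=\psi(\cZ)\leq1/2$. Let $F(z)=1+z+\dots+z^{K-1}$. Comparing coefficients gives $F'\leq F^2$ on $[0,1]$, so $1/F$ is $1$-Lipschitz there. Put $N'=N-|\cZ|$ and $\kappa=1+\lfloor\sqrt{NX_\cZ}\rfloor$. Then $X_\cZ/\kappa\leq\psi$ and $|\cZ|+\kappa-1\leq N\psi$.

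If $\kappa\leq N'-T$, then $(T+\kappa-1)/N'\leq(T+\kappa-1+|\cZ|)/N\leq T/N+\psi$, and \eqref{ach} gives $C\geq C_0-2\psi$. Otherwise $T/N\geq1-\psi$, so $C_0\leq1/K+\psi$. In that case, use the storage code of Section~\ref{sec_coded} with $N'$ coefficients and download everything. Since $X_\cZ/N'\leq\psi^2/(1-\psi)\leq\psi$, the rate is $(1-X_\cZ/N')/K\geq C_0-2\psi$.
\end{Proof}

\subsection{Preliminaries for the Converses}

Fix a scheme with $K\geq2$ and $\epsilon N\leq T\leq(1-\epsilon)N$. All information quantities are measured in units of $L$ symbols and are conditioned on all the queries. The desired index is $1$ unless a superscript says otherwise. We use two standard facts.

\emph{Switching.} A quantity that involves only $(S,W)$ and the queries or answers of at most $T$ databases does not depend on the desired index. This follows from \eqref{privacy} and the independence of the queries from $(S,W)$.

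\emph{Han's inequality.} If answers are revealed in a uniformly random order, independent of everything else, their average conditional entropy increments are non-increasing. In particular, a random $s$-subset of $s'$ answers carries, on average, at least a fraction $s/s'$ of their joint entropy.

Define
\begin{align}
d=\frac DL,\qquad\delta=d-\frac1{C_0},\qquad h=H(A^{[1]}|W_1),\qquad g=H(A^{[2]}|W_1),\qquad\rho=H(A^{[K]}|W).
\end{align}
The quantity $\rho$ measures the noise in the answers. By switching, $H(A_\cT|W)\leq\rho$ whenever $|\cT|\leq T$. Decodability gives $d\geq1+h$ and $1\leq g\leq d$. The first lemma is the recursion of \cite{colluding} with its last term retained.

\begin{lemma}\label{lem_chain}
We have $h\geq\frac TNg$ and $\delta\geq\big(h-\frac TNg\big)+\big(\frac TN\big)^{K-1}\rho$.
\end{lemma}

\begin{Proof}
Put $h_k=H(A^{[k]}|W_1,\dots,W_k)$. For $k<K$, restrict to a random $T$-subset of the answers, switch to index $k+1$, and apply Han's inequality and \eqref{decoding}. This gives
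\begin{align}
h_k\geq\frac TNH(A^{[k+1]}|W_1,\dots,W_k)=\frac TN(1+h_{k+1}).
\end{align}
The case $k=1$ is the first claim. The other cases, with $g=1+h_2$ and $h_K=\rho$, give $1+\frac TNg\geq1/C_0+(T/N)^{K-1}\rho$. Now use $d\geq1+h$.
\end{Proof}

Next, let $\cU_1,\dots,\cU_r$ be disjoint sets of size $b$, each contained in a link. Let $\cU$ be their union and $\cV=[N]\setminus\cU$. Put
\begin{align}
u=rb,\qquad n=N-u,\qquad\tau=T/n,\qquad\eta=u/n.
\end{align}
For Lemmas~\ref{lem_copy} and~\ref{lem_est}, assume that
\begin{align}\label{assume}
u\leq\epsilon N/2\qquad\text{and}\qquad d\leq1/C_{TPIR}(T,n,K).
\end{align}
Thus $\epsilon\leq\tau\leq1-\epsilon/2$ and $T-u\geq\epsilon N/2$. Until Section~\ref{sec_exact}, the constants in $O(\cdot)$ depend only on $K$ and $\epsilon$. Since $T/N=\tau/(1+\eta)$, assumption \eqref{assume} gives $g\leq K$ and $\delta=O(\eta)$. Lemma~\ref{lem_chain} then gives
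\begin{align}\label{apriori}
h=\tau g+O(\eta),\qquad\rho=O(\eta).
\end{align}

List $\cV$ in a uniformly random order, independent of everything else, and condition all information quantities on this order as well. For $0\leq t\leq r$, let $\cP_t$ consist of the first $T-tb$ databases in the list. Write $\cP=\cP_r$ and $\cU_{\leq t}=\cU_1\cup\dots\cup\cU_t$. The set $\cP_t\cup\cU_{\leq t}$ has exactly $T$ members. Define
\begin{align}
x=H(A_\cU|A_\cP,W_1),\qquad J_t=I(A_\cU;A_{\cP_t}|A_\cP,W_1).
\end{align}

A \emph{$t$-sketch} is the output $E$ of a channel whose inputs are $S$, $W$, the set $\cP$, and the queries sent to $\cP\cup\cU_{\leq t}$. The same channel is used for every desired index. Its \emph{size} is $\|E\|=I(E;S,W)$. Switching remains valid for quantities that contain $E$, provided that $\cP\cup\cU_{\leq t}$ is counted among the $T$ databases.

The next lemma is where security enters. It replaces knowledge of all the messages by a sketch whose size is controlled by the noise alone.

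\begin{lemma}\label{lem_copy}
For every $t$-sketch $G$, there is a $t$-sketch $\Phi(G)$, conditionally independent of $G$ given the channel inputs, such that
\begin{align}
\|\Phi(G)\|\leq r\,I(G;S|W),\qquad H(A_{\cU_i}|\Phi(G))\leq H(A_{\cU_i}|G,W),\quad i\in[r].
\end{align}
\end{lemma}

\begin{Proof}
For each $i$, using independent randomness, draw $\Phi_i$ from the conditional distribution of $(G,W)$ given $S_{\cU_i}$, $\cP$ and the queries to $\cP\cup\cU_{\leq t}$. Then $\Phi(G)=(\Phi_1,\dots,\Phi_r)$ is a $t$-sketch. The queries and the order are independent of $(S,W)$. Hence, given all of them, $(\Phi_i,S_{\cU_i})$ has the same distribution as $((G,W),S_{\cU_i})$. Since $A_{\cU_i}$ is a function of $S_{\cU_i}$ and the queries, the second claim follows. The $\Phi_i$ are conditionally independent given $(S,W)$, so
\begin{align}
\|\Phi(G)\|\leq\sum_{i=1}^rI(\Phi_i;S_{\cU_i})=\sum_{i=1}^rI(G,W;S_{\cU_i})=\sum_{i=1}^rI(G;S_{\cU_i}|W)\leq r\,I(G;S|W),
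\end{align}
where the last equality uses \eqref{security}.
\end{Proof}

\begin{lemma}\label{lem_est}
For $0\leq s\leq t\leq r$ and every $t$-sketch $E$,
\begin{align}
h&\geq\tau g+(1-\tau)x-J_0,\label{main}\\
0\leq J_s-J_t&\leq\frac{(t-s)b}{n}\big(g+O(\eta)\big),\label{step}\\
H(A_{\cP_0}|A_\cP,W)&=O(\eta^2),\label{noise}\\
J_t&\leq I(A_\cU;A_{\cP_t}|E,A_\cP,W_1)+O\big(\eta(\eta+\|E\|)\big).\label{dilute}
\end{align}
\end{lemma}

\begin{Proof}
By the chain rule, $h\geq H(A_{\cP_0}|W_1)+x-J_0$. Switching and Han's inequality give $H(A_{\cP_0}|W_1)\geq\tau H(A_\cV^{[2]}|W_1)$. Since $|\cP\cup\cU|=T$, we also have $g-H(A_\cV^{[2]}|W_1)\leq H(A_\cU^{[2]}|A_\cP^{[2]},W_1)=x$. This proves \eqref{main}.

Along the random order, each entropy increment after position $T-u$ is at most the average of the first $T-u$ increments. Conditioning on $W$, this gives $H(A_{\cP_0}|A_\cP,W)\leq u\rho/(T-u)$, which proves \eqref{noise}. Conditioning on $W_1$ and using \eqref{apriori}, it gives
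\begin{align}\label{upper}
H(A_{\cP_s}|A_{\cP_t},W_1)\leq\frac{(t-s)b\,h}{T-u}=\frac{(t-s)b}{n}\big(g+O(\eta)\big).
\end{align}
As $J_s-J_t=I(A_\cU;A_{\cP_s}|A_{\cP_t},W_1)$, this proves \eqref{step}.

For \eqref{dilute}, put $y=H(A_\cU|W_1)$. Switching and Han's inequality give
\begin{align}
h\geq y+H(A_\cP^{[2]}|A_\cU^{[2]},W_1)\geq y+(\tau-\eta)(g-y),
\end{align}
so $y=O(\eta)$ by \eqref{apriori}. Let $\ell=|\cP_t\setminus\cP|\leq u$. The quantity $H(A_{\cP_t}|E,A_\cP,W_1)$ involves only the queries to $\cP_t\cup\cU_{\leq t}$, so we may switch it to index $2$. Given $\cP$, the sketch does not depend on the order of $\cV\setminus\cP$. Han's inequality therefore gives
\begin{align}
H(A_{\cP_t}|E,A_\cP,W_1)&\geq\frac{\ell}{n-T+u}\,H(A_\cV^{[2]}|E^{[2]},A_\cP^{[2]},W_1)\nonumber\\
&\geq\frac{\ell}{n-T+u}\,\big(g-y-h-\|E\|\big)\nonumber\\
&\geq\frac\ell n\big(g-O(\eta+\|E\|)\big).\label{lower}
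\end{align}
The second line uses $H(A_\cV^{[2]}|W_1)\geq g-y$, $H(A_\cP^{[2]}|W_1)\leq h$, and the fact that conditioning on $E$ lowers the entropy by at most $\|E\|$. The third uses $g-h=(1-\tau)g+O(\eta)$. Subtracting \eqref{lower} from the bound \eqref{upper} on $H(A_{\cP_t}|A_\cP,W_1)$ gives
\begin{align}
I(E;A_{\cP_t}|A_\cP,W_1)=O\big(\eta(\eta+\|E\|)\big).
\end{align}
Finally, $J_t\leq I(E,A_\cU;A_{\cP_t}|A_\cP,W_1)$, and the chain rule gives \eqref{dilute}.
\end{Proof}

\subsection{The Square-Root Law}

\begin{lemma}\label{lem_parts}
There is $\gamma=\gamma(K,\epsilon)\in(0,1)$ with the following property. If there are $r\geq1$ disjoint sets of size $b$, each contained in a link, and $r^2b\leq\gamma^2N$, then every scheme has $\delta\geq\epsilon^Krb/(4N)$.
\end{lemma}

\begin{Proof}
Take $\gamma^2\leq\epsilon/2$, so that the first condition in \eqref{assume} holds. If the second fails, then $\delta\geq T/n-T/N\geq\epsilon\eta$, and we are done. Assume therefore that both hold.

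Number the sets greedily, so that $\cU_{t+1}$ maximizes $H(A_{\cU_i}|A_{\cU_{\leq t}},A_\cP,W)$ among the sets not yet chosen. Call this maximum $\phi_t$. The $\phi_t$ are non-increasing, and their sum is $H(A_\cU|A_\cP,W)\leq\rho$. Hence $\phi_t\leq\rho/(t+1)$.

Take $t=\lfloor r/2\rfloor$, $G=(A_\cP,A_{\cU_{\leq t}})$ and $E=\Phi(G)$. Lemma~\ref{lem_copy} gives
\begin{align}
\|E\|\leq r\rho=O(r\eta),\qquad H(A_\cU|E)\leq(r-t)\phi_t\leq\rho.
\end{align}
By \eqref{dilute}, $J_t\leq\rho+O(r\eta^2)$. Since $tb/n\leq\eta/2$, \eqref{step} gives
\begin{align}
J_0\leq\eta g/2+\rho+O(r\eta^2).
\end{align}
We have $x\geq J_0$, so \eqref{main} implies $h\geq\tau(g-J_0)$. Using $T/N=\tau(1-\eta)+O(\eta^2)$, we obtain
\begin{align}
\Big(h-\frac TNg\Big)+\rho\geq\frac{\tau g\eta}{2}-O(r\eta^2)\geq\eta\Big(\frac\epsilon2-O(r\eta)\Big).
\end{align}
Here $r\eta=r^2b/n\leq2\gamma^2$. For a sufficiently small $\gamma$, the right side is at least $\epsilon\eta/4$. By Lemma~\ref{lem_chain}, $\delta$ is at least $\epsilon^{K-1}$ times the left side. The claim follows from $\eta\geq rb/N$.
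\end{Proof}

\begin{Proof}\textbf{[Proof of Theorem~\ref{thm_conv}]}
The upper bound in \eqref{law} is Theorem~\ref{thm_ach}. For the lower bound, we may assume that $C>0$ and $\Psi=\Psi(B_X)>0$. Put $b=\lceil N\Psi^2/4\rceil$. Choose a maximal family of disjoint $b$-sets, each contained in a link, and let $\cZ$ be its union. By maximality, $X_\cZ\leq b-1<N\Psi^2/4$. Since $\psi(\cZ)\geq\Psi$, the family has more than $N\Psi/(2b)$ members.

Let $r=\lfloor\gamma N\Psi/(2b)\rfloor$. Then $r^2b\leq\gamma^2N^2\Psi^2/(4b)\leq\gamma^2N$. If $r\geq1$, then $rb\geq\gamma N\Psi/4$, and Lemma~\ref{lem_parts} gives $\delta\geq\epsilon^K\gamma\Psi/16$.

If $r=0$, then $b>\gamma N\Psi/2$, and some link contains $b'=\min\{b,N-T\}$ databases. The one-link case of \cite[Thm.~2]{nvu} states that security against a set of size $b'\leq N-T$ implies $C\leq C_{TPIR}(T,N-b',K)$. Hence
\begin{align}
\delta\geq\frac{T}{N-b'}-\frac TN\geq\frac{\epsilon b'}{N}\geq\epsilon\min\{\gamma/2,\epsilon\}\,\Psi\geq\frac{\epsilon^K\gamma\Psi}{16}.
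\end{align}
In both cases, $1/C\geq1/C_0+\epsilon^K\gamma\Psi/16$. Since $1/C_0\leq K$, \eqref{law} holds with $c=\epsilon^K\gamma/(16K(K+1))$.
\end{Proof}

\subsection{The Exact Constant for Two Messages}\label{sec_exact}

\begin{Proof}\textbf{[Proof of Theorem~\ref{thm_exact}]}
Achievability is \eqref{virtual}. For the converse, consider a scheme with normalized download $d^*\leq1+\tau$, since otherwise there is nothing to prove. Implied constants may now depend on $U$ and $\epsilon$.

\emph{Step 1: Reduction to single databases.} Let $\cZ$ consist of the $X-1$ untrusted databases with the largest expected downloads, and let $\cU$ consist of the other $r=U-X+1$. Writing $D_\cV$ and $D_\cU$ for the expected downloads from the trusted databases and from $\cU$, we have $d^*L\geq D_\cV+\frac UrD_\cU$. Fix a value of $S_\cZ$ for which the conditional expectation of this weighted download is at most its mean.

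Given that value, the messages are still uniform, and each $S_j$ with $j\in\cU$ is independent of them. The answers from $\cZ$ are functions of the queries and can be omitted. We obtain a scheme on $n+r$ databases in which each member of $\cU$ is a link. For large $N$, it satisfies \eqref{assume} with $b=1$ and with $\epsilon/2$ in place of $\epsilon$. All quantities below refer to this scheme. In particular, $\eta=O(1/N)$, $\rho=O(1/N)$ and $g=1+\rho$. Since $D_\cU/L\geq x$,
\begin{align}\label{weighted}
d^*\geq1+h+\frac{X-1}{r}\,x.
\end{align}
Put $\nu=H(A_\cU|A_\cP,W)\leq\rho$. By \eqref{noise},
\begin{align}
x-J_0\geq H(A_\cU|A_{\cP_0},W)\geq\nu-O(N^{-2}).
\end{align}
Substituting this and $g\geq1+\nu$ into \eqref{main} and \eqref{weighted} gives
\begin{align}\label{reduced}
d^*\geq1+\tau+\frac Ur(\nu+J_0)-(1+\tau)J_0-O(N^{-2}).
\end{align}

\emph{Step 2: Iterating the sketch.} Fix an integer $\Lambda\geq1$. We construct a numbering $1,\dots,r$ of $\cU$, together with $t$-sketches $E_t$ for $0\leq t<r$. At stage $t$, let $G^0=(E_{t-1},A_t)$, with $G^0$ empty if $t=0$. Define
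\begin{align}
G^{m+1}=\big(G^m,\Phi(G^m,A_\cP)\big),\qquad p_m=\sum_{j\in\cU}H(A_j|G^m,A_\cP,W).
\end{align}
The $p_m$ are non-increasing and lie in $[0,r\rho]$. Hence $p_{m-1}-p_m\leq r\rho/\Lambda$ for some $m\in[\Lambda]$. Set $E_t=G^m$ for this $m$. Give the number $t+1$ to a remaining database $j$ that maximizes $H(A_j|E_t,A_\cP,W)$, and call the maximum $\phi_t$. Since $E_t$ contains $A_1,\dots,A_t$, we have $p_m\leq(r-t)\phi_t$. Lemma~\ref{lem_copy} now gives
\begin{align}\label{closed}
H(A_\cU|E_t)\leq p_{m-1}\leq(r-t)\phi_t+r\rho/\Lambda.
\end{align}

These sketches remain small. Indeed, Lemma~\ref{lem_copy} gives $\|G^{m+1}\|\leq\|G^m\|+r(\|G^m\|+\rho)$. Appending $A_t$ adds at most $H(A_t)=H(A_t|W)\leq\rho$ to the size, where the equality is security. There are at most $r(\Lambda+1)$ operations in all, so $\|E_t\|=O_\Lambda(1/N)$, where the subscript allows the constant to depend on $\Lambda$.

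\emph{Step 3: Summing over the stages.} Write $\lesssim$ for an inequality that holds up to an additive $O(1/(\Lambda N))+O_\Lambda(N^{-2})$. Put $\nu_t=H(A_\cU|E_t,A_\cP,W)$ for $t<r$, and $\nu_r=0$. Then $\nu_0\leq\nu$. Also $\nu_t\geq\phi_t+\nu_{t+1}$, by the chain rule and because $E_{t+1}$ contains $(E_t,A_{t+1})$ for $t<r-1$. Using \eqref{dilute}, and then \eqref{closed} and \eqref{noise}, we get
\begin{align}
J_t&\lesssim H(A_\cU|E_t)-H(A_\cU|E_t,A_{\cP_t},W)\nonumber\\
&\lesssim(r-t)\phi_t-\nu_t\nonumber\\
&\leq(r-t-1)\nu_t-(r-t)\nu_{t+1}.\label{telescope}
\end{align}
In particular, $J_{r-1}\lesssim0$. For $t\leq r-2$, divide \eqref{telescope} by $(r-t)(r-t-1)$ and sum. The right side telescopes, which gives
\begin{align}
\sum_{t=0}^{r-2}J_t\Big(\frac1{r-t-1}-\frac1{r-t}\Big)\lesssim\frac\nu r.
\end{align}
Let $\iota_t=J_t-J_{t+1}$. Substituting $J_t=J_{r-1}+\sum_{s=t}^{r-2}\iota_s$ yields
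\begin{align}
J_0\lesssim\sum_{t=0}^{r-2}\iota_t,\qquad\sum_{t=0}^{r-2}\frac{r\,\iota_t}{r-t-1}\lesssim\nu+J_0.
\end{align}
Together with \eqref{reduced}, this gives
\begin{align}
1+\tau-d^*\lesssim\sum_{t=0}^{r-2}\iota_t\Big(1+\tau-\frac U{r-t-1}\Big).
\end{align}
By \eqref{step}, $0\leq\iota_t\leq1/n+O(N^{-2})$. With $i=X+t$, we have $r-t-1=U-i$, and therefore
\begin{align}
1+\tau-d^*\lesssim\frac1n\sum_{i=X}^{U-1}\Big(\tau-\frac i{U-i}\Big)^+.
\end{align}
The error terms are uniform over the schemes and over $T$ in the stated range. Multiplying by $N$, and letting first $N\to\infty$ and then $\Lambda\to\infty$, proves \eqref{exact}.
\end{Proof}

\begin{thebibliography}{13}

\bibitem{chor}
B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan.
Private information retrieval.
{\em Jour. of the ACM}, 45(6):965--981, 1998.

\bibitem{c_pir}
H.~Sun and S.~A. Jafar.
The capacity of private information retrieval.
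{\em IEEE Trans. Info. Theory}, 63(7):4075--4088, 2017.

\bibitem{colluding}
H.~Sun and S.~A. Jafar.
The capacity of robust private information retrieval with colluding databases.
{\em IEEE Trans. Info. Theory}, 64(4):2361--2370, 2018.

\bibitem{first_xsecure}
H.~Yang, W.~Shin, and J.~Lee.
Private information retrieval for secure distributed storage systems.
{\em IEEE Trans. Info. Foren. Security}, 13(12):2953--2964, 2018.

\bibitem{csa}
Z.~Jia, H.~Sun, and S.~A. Jafar.
Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval.
{\em IEEE Trans. Info. Theory}, 65(9):5783--5798, 2019. arXiv:1808.07457.

\bibitem{nvu}
M.~Nomeir, S.~Vithana, and S.~Ulukus.
Asymmetric $X$-secure $T$-private information retrieval: More databases is not always better.
In {\em CISS}, 2024. arXiv:2305.05649.

\bibitem{nu}
M.~Nomeir and S.~Ulukus.
Storage-rate trade-off in A-XPIR.
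arXiv:2601.14202, 2026.

\bibitem{zy}
Z.~Zhang and R.~W. Yeung.
On characterization of entropy function via information inequalities.
{\em IEEE Trans. Info. Theory}, 44(4):1440--1452, 1998.

\bibitem{lifting}
R.~G.~L. D'Oliveira and S.~El Rouayheb.
One-shot PIR: Refinement and lifting.
{\em IEEE Trans. Info. Theory}, 66(4):2443--2455, 2020.

\bibitem{fghk}
R.~Freij-Hollanti, O.~W. Gnilke, C.~Hollanti, and D.~A. Karpuk.
Private information retrieval from coded databases with colluding servers.
{\em SIAM Jour. on Applied Algebra and Geometry}, 1(1):647--664, 2017.

\bibitem{holzbaur}
L.~Holzbaur, R.~Freij-Hollanti, J.~Li, and C.~Hollanti.
Toward the capacity of private information retrieval from coded and colluding servers.
{\em IEEE Trans. Info. Theory}, 68(1):517--537, 2022.

\bibitem{sunzhang}
R.~Sun and Y.~Zhang.
The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers.
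arXiv:2610.37412, 2026.

\bibitem{asym}
K.~Banawan and S.~Ulukus.
Asymmetry hurts: Private information retrieval under asymmetric traffic constraints.
{\em IEEE Trans. Info. Theory}, 65(11):7628--7645, 2019.

\end{thebibliography}
\end{document}
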